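# Required Number of Iterations for Orthogonal Least Squares with Exchanges on Coherent Dictionaries of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal least squares (OLS) recovers a $K$-sparse signal $x\in\mathbb R^n$ from $y=\Phi x+v$ in $O(K)$ iterations under the restricted isometry property (RIP), which excludes strongly correlated columns. We allow arbitrarily strong correlations. We assume that $\Phi$ has the RIP of order $O(K)$, with a fixed constant, relative to a positive definite matrix $\Sigma$ whose inverse has a graph of treewidth at most $t$. We let OLS exchange up to $12(t+1)$ indices per iteration, which costs $n^{O(t)}$ least squares fits. Given a threshold matched to the noise, but neither $\Sigma$ nor its graph, this algorithm stably recovers every $K$-sparse signal in $O(K\log(2\chi))$ iterations, where $\chi$ is the restricted condition number of $\Phi$. For Gaussian rows with covariance $\Sigma$, it attains the error rate of best subset selection from $O(K\log(en/K))$ measurements, with constants independent of $\Sigma$ and $t$. For a fixed exchange size, we prove that the order $K\log\chi$ is sharp for this algorithm, and that its stable recovery guarantee fails for some $\Sigma$ on every graph of sufficiently large treewidth.

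*Mathematics subject classification:* 94A12, 65F22, 62J05.

*Key words:* Sparse signal recovery, Orthogonal least squares, Coherent dictionary, Restricted isometry property, Treewidth.

## 1. Introduction

A basic problem of compressed sensing is to estimate a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from

$$y=\Phi x+v,\tag{1.1}$$

where $\Phi\in\mathbb R^{m\times n}$ is known and $v$ is noise. Orthogonal least squares (OLS) [2] builds a support by repeatedly adding the index that gives the best least squares fit. It costs more than orthogonal matching pursuit (OMP), and a main reason for using it is its behavior on correlated columns [3]. However, the RIP bounds on its number of iterations do not cover strongly correlated columns.

Let $\Omega=\{1,\dots,n\}$ and $T=\operatorname{supp}(x)$, and let $\|\cdot\|$ be the Euclidean norm. For $S\subseteq\Omega$, let $P_S$ be the orthogonal projection onto the span of the columns $\Phi_i$, $i\in S$. Put $P_S^\perp=I-P_S$ and

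$$R(S)=\|P_S^\perp y\|^2,\qquad J_\lambda(S)=R(S)+\lambda|S|.$$

Given an integer $q\ge1$, we call $S'$ a *neighbor* of $S$ if $|S'\setminus S|\le q$ and $|S\setminus S'|\le q$. We study the following extension of OLS.

> **Algorithm 1.1. OLS with exchanges**
>
> **Input:** $\Phi$, $y\ne0$, exchange size $q$, threshold $\tau\ge0$.
>
> **Initialization:** $S=\emptyset$ and $\lambda=\max\{\|y\|^2,\tau\}$.
>
> 1. Find a neighbor $S'$ of $S$ that minimizes $J_\lambda$.
> 2. If $J_\lambda(S')\le J_\lambda(S)-\lambda/4$, replace $S$ by $S'$ and go to Step 1.
> 3. If $\lambda<2\tau$ or $R(S)=0$, stop.
> 4. Replace $\lambda$ by $\lambda/2$ and go to Step 1.
>
> **Output:** $\hat S=S$ and the least squares solution $\hat x$ supported on $\hat S$.

An *iteration* is one replacement of $S$ in Step 2. Each set has at most $(n+1)^{2q}$ neighbors, and halving $\lambda$ requires no new fits. We assume exact arithmetic. The ingredients of the algorithm are known: single replacements with a decreasing penalty appear in [17], and larger exchanges in [18].

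For ordinary OLS, recovery in $K$ iterations is guaranteed by a restricted isometry constant of order $1/\sqrt K$, and this order is necessary [4, 5]. Following Zhang's analysis of OMP [7], Foucart [6] showed that an absolute constant suffices if $O(K)$ iterations are allowed. For sufficiently small constants, Wang and Shim [8] obtained $\lceil2.8K\rceil$ iterations for OMP, and Li, Zhang, Wen and Li [1] obtained the same number for OLS.

When the restricted condition number $\chi$ is large, general guarantees use at least of order $K\chi$ indices [7, 9]. A conditional hardness result [10] indicates that this dependence cannot be substantially improved for arbitrary matrices. Some structure in the correlations is therefore needed. We describe them by a positive definite matrix $\Sigma$ and write $\|z\|_\Sigma^2=z^\top\Sigma z$.

**Definition 1.1.** *The matrix $\Phi$ satisfies the $\Sigma$-RIP of order $s$ with constant $\delta\in[0,1)$ if, for all $s$-sparse $z$,*

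$$(1-\delta)\|z\|_\Sigma^2\le\|\Phi z\|^2\le(1+\delta)\|z\|_\Sigma^2.\tag{1.2}$$

For $\Sigma=I$ this is the usual RIP. For $\Phi=A\Psi$ and $\Sigma=\Psi^\top\Psi$, it is the D-RIP of $A$ for the dictionary $\Psi$ [11]. It places no restriction on the coherence of $\Psi$. The signal space algorithms of [12, 13] work under the D-RIP, but they require a routine for nearly optimal sparse approximation in $\Psi$.

**Definition 1.2.** *The dependency graph of $\Sigma$ joins $i\ne j$ when $(\Sigma^{-1})_{ij}\ne0$. A tree decomposition of a graph is a tree whose nodes carry vertex sets, called bags, such that each edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The treewidth is at most $t$ if there is such a decomposition with bags of size at most $t+1$.*

Step functions and random walks have treewidth one. Discrete splines, all-pole filters and autoregressive processes of order $t$ have treewidth at most $t$, because $\Sigma^{-1}$ is banded. These families contain arbitrarily ill-conditioned matrices.

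The closest earlier work is that of Kelner, Koehler, Meka and Rohatgi [14]. They showed that the Lasso needs $\Omega(\sqrt n)$ Gaussian measurements for some 2-sparse signals in the random walk model. They also showed that a preconditioned Lasso succeeds with $O(Kt\log^3n)$ measurements, *provided that the dependency graph is known*. Other results for ill-conditioned designs treat a known covariance with few outlying eigenvalues [15], or covariates and responses that are jointly walk-summable [16].

In this paper we show that the graph need not be known. For each fixed $t$, Algorithm 1.1 with $q=12(t+1)$ has polynomial cost per iteration. Under the $\Sigma$-RIP of order $O(K)$ with a fixed constant, it gives stable recovery in $O(K\log(2\chi))$ iterations. The number of Gaussian measurements depends on neither $\chi$ nor $t$. We also show that the logarithm and the treewidth assumption are both necessary for this algorithm.

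Section 2 states the results, Section 3 proves the main theorem, and Section 4 concludes. The remaining proofs are in the appendices.

## 2. Sparse Recovery with OLS and Exchanges

Fix $1\le K\le n$ and $\delta\in[0,1)$, and put

$$\kappa=\frac{1+\delta}{1-\delta},\qquad s=\lfloor44\kappa^2K\rfloor.$$

Let $\chi\ge1$ be any number for which there are weights $d_j>0$ with

$$\sum_jd_jz_j^2\le\|\Phi z\|^2\le\chi\sum_jd_jz_j^2\quad\text{for all $s$-sparse }z.\tag{2.1}$$

Thus $\chi$ bounds the restricted condition number after a scaling of the columns of our choice. It can be arbitrarily large even when $\delta=0$. We relate the threshold to the noise by

$$\|P_Uv\|^2\le\frac{\tau(|U|+K)}{64\kappa}\quad\text{for all }U\subseteq\Omega.\tag{2.2}$$

**Theorem 2.1.** *Suppose that the dependency graph of $\Sigma$ has treewidth at most $t$, that $\Phi$ satisfies the $\Sigma$-RIP of order $s$ with constant $\delta$, and that $q\ge12(t+1)$. Let $x$ be $K$-sparse. Assume either that $\tau>0$ and (2.2) holds, or that $\tau=0$ and $v=0$.*

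*Then Algorithm 1.1 stops, its current set never has more than $28\kappa^2K$ elements, and*

$$\|y-\Phi\hat x\|^2\le\|v\|^2+4\kappa K\tau,\qquad\|\Phi(\hat x-x)\|^2\le10\kappa K\tau.\tag{2.3}$$

*The number of iterations is at most*

$$260\,\kappa^2K\log_2(32\kappa\chi).\tag{2.4}$$

*If $\tau>0$, it is also at most $112\kappa^2K\log_2(1+\|y\|^2/\tau)$. If $\tau=0$, then $\hat x=x$ and $\hat S=T$.*

*Proof.* See Section 3. □

**Remark 2.1.** Condition (2.2) always holds for $\tau=64\kappa\|v\|^2/K$. This choice gives $\|\Phi(\hat x-x)\|\le26\kappa\|v\|$, and (1.2) then bounds $\|\hat x-x\|_\Sigma$. Like the bound in [1], (2.4) is independent of the magnitudes of the entries of $x$. For $\Sigma=I$ one can take $\chi=\kappa$, so (2.4) has the order $O(K)$ of [1, 6], with a larger constant.

**Remark 2.2.** Ordinary OLS can fail under the same assumptions, even for $t=1$ and $K=2$; compare the example in [22]. Let $\delta>0$, $\eta=\delta/(3\sqrt n)$ and $M=3/\eta$. In the standard basis, put

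$$\Phi_1=Me_1+e_2,\qquad\Phi_2=Me_1-e_2,\qquad\Phi_j=e_j+\eta e_2\quad(3\le j\le n).$$

Let $\Sigma$ be the Gram matrix of $\Phi_1,\Phi_2,e_3,\dots,e_n$. Its dependency graph has one edge, and (1.2) holds for all $z$.

Take $y=e_2=(\Phi_1-\Phi_2)/2$. After $k$ indices $j\ge3$ have been selected, the residual power is $1/(1+k\eta^2)$. Another such index reduces it by at least $\eta^2/4$, while index 1 or 2 reduces it by at most $M^{-2}=\eta^2/9$. Hence OLS takes $n$ iterations, although $\chi=O(n)$ for fixed $\delta$.

The next theorem gives exact support recovery in the presence of noise.

**Theorem 2.2.** *Let $\Sigma,\Phi,q,x$ be as in Theorem 2.1, and let $\tau>0$. Suppose that*

$$\|(P_U-P_T)v\|^2\le\frac{\tau|U\triangle T|}{64\kappa}\quad\text{whenever }U\supseteq T\text{ or }U\subseteq T,\tag{2.5}$$

*and that*

$$\|\Phi(x-z)\|^2\ge12\kappa\tau\,|T\setminus\operatorname{supp}(z)|\quad\text{whenever }\|z\|_0\le23\kappa^2K.\tag{2.6}$$

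*Then Algorithm 1.1 returns $\hat S=T$ within the number of iterations in (2.4).*

*Proof.* See Appendix A. □

**Corollary 2.1.** *There is an absolute constant $C$ with the following property. Let the dependency graph of $\Sigma$ have treewidth at most $t$, let $q\ge12(t+1)$, and fix a $K$-sparse $x$. Let the rows of $\Phi$ be independent $N(0,\Sigma/m)$ vectors, and let $v\sim N(0,\sigma^2I/m)$ be independent of $\Phi$. For $0<\omega<1$, put*

$$\zeta=\log(en/K)+K^{-1}\log(2/\omega),$$

*and assume $m\ge CK\zeta$. Then each of the following holds with probability at least $1-\omega$, after at most $CK\log(2\operatorname{cond}\Sigma)$ iterations.*

*(a) With $\tau=384\sigma^2\zeta/m$, the output is $92K$-sparse and satisfies $\|\hat x-x\|_\Sigma^2\le C\sigma^2K\zeta/m$. In particular, recovery is exact if $\sigma=0$.*

*(b) Suppose that $\sigma>0$, that $\|x-z\|_\Sigma^2\ge\beta^2|T\setminus\operatorname{supp}(z)|$ for all $92K$-sparse $z$, and that $m\beta^2\ge C\sigma^2\log(4n/\omega)$. With $\tau=640\sigma^2\log(4n/\omega)/m$, the output satisfies $\hat S=T$.*

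*Proof.* See Appendix A. □

**Remark 2.3.** The rate in (a) is that of best subset selection, and it is minimax already for $\Sigma=I$ [21]. The preconditioned Lasso of [14] uses the graph and $O(Kt\log^3n)$ measurements, and has error $O(\sigma^2Kt\log^{1/2}(t)\log^2(n)/m)$. A thresholding variant in [14], which also uses the graph, removes one factor $\log n$ from this error.

Corollary 2.1 needs no graph and has no factor depending on $t$. It assumes no lower bound on edge strengths, so the graph need not be recoverable from the data. The price is the running time: the exponent of $n$ grows with $t$ here, whereas in [14] it does not.

We finish with two converse results. The first shows that (2.4) has the right order when $q$ and $\delta>0$ are fixed.

**Theorem 2.3.** *For every $q\ge1$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $K$ be a multiple of $q+1$, let $L\ge1$ be an integer, and let $n=KL$. There exist*

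- *a matrix $\Sigma$ whose dependency graph is a disjoint union of paths,*
- *a matrix $\Phi$ satisfying the $\Sigma$-RIP of order $n$ with constant $\delta$, and (2.1) with $\chi=C^L$,*
- *a $K$-sparse vector $x$,*

*for which Algorithm 1.1, with $v=0$ and $\tau=0$, performs at least $KL/q-1$ iterations.*

*Proof.* See Appendix C. □

**Theorem 2.4.** *For every $q\ge1$ there is a number $t_0$ with the following property. Let $G$ be any graph of treewidth at least $t_0$, and let $0<\varepsilon<1$. There are a positive definite $\Sigma$, whose dependency graph is contained in $G$, and a nonzero $(q+1)$-sparse $x$ such that, for $\Phi=\Sigma^{1/2}$ and $y=\Phi x$,*

$$R(S)\ge(1-\varepsilon)\|y\|^2\quad\text{whenever }|S|\le q.\tag{2.7}$$

*Consequently, Algorithm 1.1 with $\tau=\varepsilon\|y\|^2$ returns $\hat x=0$.*

*Proof.* See Appendix D. □

**Remark 2.4.** In Theorem 2.4 we have $\delta=0$ and $v=0$, but $\|\Phi(\hat x-x)\|^2=\tau/\varepsilon$. Thus (2.3) fails even if its constants are enlarged. A fixed exchange size therefore gives the guarantee (2.3) for all $K$ and all $\Sigma$ on a family of graphs if and only if the family has bounded treewidth.

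## 3. Proof of Theorem 2.1

Call $S$ *$\lambda$-stable* if $J_\lambda(S')>J_\lambda(S)-\lambda/4$ for every neighbor $S'$. The algorithm reaches Step 3 exactly when its current set is $\lambda$-stable.

Consider any decomposition $y=\Phi x'+v'$ with $\operatorname{supp}(x')\subseteq T'$. For a set $S$ with least squares solution $z$, define

$$a=|T'\setminus S|,\qquad\ell=|S\setminus T'|,\qquad e=\|\Phi(x'-z)\|,$$

$$\nu=\|P_{S\cup T'}v'\|,\qquad\Gamma=R(S)-\|v'\|^2.$$

Since $\Gamma=e^2+2\langle v',\Phi(x'-z)\rangle\ge e^2-2\nu e$, we always have

$$\Gamma\ge-\nu^2,\qquad\Gamma\ge\tfrac12e^2-2\nu^2.\tag{3.1}$$

The treewidth assumption is used only in the following proposition, which is proved in Appendix B.

**Proposition 3.1.** *Let $\Sigma,\Phi,q$ be as in Theorem 2.1. If $\lambda>0$, $S$ is $\lambda$-stable and $|S\cup T'|\le29\kappa^2K$, then*

$$\Gamma\le2\kappa\lambda a,\qquad e^2\le4\kappa\lambda a+4\nu^2,\qquad\lambda\ell\le16\kappa^2\lambda a+16\kappa\nu^2.\tag{3.2}$$

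*Proof of Theorem 2.1.* A *phase* consists of the steps performed with one value of $\lambda$. These values are positive and at least $\tau$. The empty set is stable for the initial value, so the first phase has no iteration. Every later phase, with parameter $\lambda$, starts at a $2\lambda$-stable set.

**Step 1: the size of the current set.** Take $(x',v',T')=(x,v,T)$. By (2.2),

$$\nu^2\le\frac{\tau(\ell+2K)}{64\kappa}.\tag{3.3}$$

Suppose that $S$ is $\lambda$-stable, $\lambda\ge\tau$ and $|S|\le28\kappa^2K$. Then (3.2) and (3.3) give $\ell\le16\kappa^2K+(\ell+2K)/4$. Hence $\ell\le22\kappa^2K$ and

$$|S|\le23\kappa^2K.\tag{3.4}$$

Now let a phase with parameter $\lambda$ start at a $2\lambda$-stable set $S_0$ with $|S_0|\le28\kappa^2K$. By (3.2) and (3.4), every set $S$ of this phase satisfies

$$J_\lambda(S)\le J_\lambda(S_0)\le\|v\|^2+4\kappa K\lambda+23\kappa^2K\lambda\le\|v\|^2+27\kappa^2K\lambda.\tag{3.5}$$

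On the other hand, (3.1) and (3.3) give $R(S)\ge\|v\|^2-\lambda(|S|+2K)/64$. Therefore

$$\tfrac{63}{64}|S|\le27\kappa^2K+K/32,$$

which implies $|S|\le28\kappa^2K$. By induction over the phases, this bound holds throughout the run. By (3.3), every current set then satisfies

$$\|P_{S\cup T}v\|^2\le\kappa K\tau/2.\tag{3.6}$$

Let $N_\lambda$ be the number of iterations in the phase with parameter $\lambda$. By (3.1), (3.5) and (3.6), $J_\lambda$ decreases by at most $28\kappa^2K\lambda$ during this phase. Hence $N_\lambda\le112\kappa^2K$. If $\tau>0$, at most $\log_2(1+\|y\|^2/\tau)$ phases follow the first. This proves the second iteration bound.

**Step 2: a finer bound for one phase.** As in [1, 6, 7, 8], we compare the iterates with a truncation of $x$. Here the truncation is determined by $\lambda$. Put $u_j=d_jx_j^2$ and

$$T'=\{j\in T:\chi u_j\ge\lambda\},\qquad M_\lambda=|\{j\in T':u_j<16\kappa\lambda\}|,\qquad\rho_\lambda=\sum_{j\in T\setminus T'}\chi u_j.$$

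Let $x'$ be the restriction of $x$ to $T'$, and let $v'=v+\Phi(x-x')$. By (2.1) and (3.6), every current set satisfies

$$\nu^2\le\bar\nu^2:=\kappa K\tau+2\rho_\lambda.$$

The lower bound in (2.1) also gives

$$e^2\ge\sum_{j\in T'\setminus S}u_j\ge16\kappa\lambda\max\{a-M_\lambda,0\}.\tag{3.7}$$

Put $J^*=\|v'\|^2+\lambda|T'|$, so that $J_\lambda(S)-J^*=\Gamma+\lambda(\ell-a)$.

Apply (3.2), with parameter $2\lambda$, to the first set $S_0$ of the phase. It gives $e^2\le8\kappa\lambda a+4\bar\nu^2$. Together with (3.7), this yields

$$\lambda a\le2\lambda M_\lambda+\bar\nu^2/(2\kappa).$$

The other two inequalities of (3.2) now give

$$J_\lambda(S_0)-J^*\le4\kappa\lambda a+16\kappa^2\lambda a+8\kappa\bar\nu^2\le40\kappa^2\lambda M_\lambda+18\kappa\bar\nu^2.$$

For the last set $S$ of the phase, (3.1) and (3.7) give

$$J_\lambda(S)-J^*\ge\tfrac12e^2-2\bar\nu^2-\lambda a\ge-\lambda M_\lambda-2\bar\nu^2.$$

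Each iteration decreases $J_\lambda$ by at least $\lambda/4$. Hence

$$N_\lambda\le164\kappa^2M_\lambda+80\kappa\,\frac{\kappa K\tau+2\rho_\lambda}{\lambda}.\tag{3.8}$$

**Step 3: summation over the phases.** An index $j$ is counted in $M_\lambda$ only if $u_j/(16\kappa)<\lambda\le\chi u_j$. Since $\lambda$ is halved between phases, this happens at most $\log_2(32\kappa\chi)$ times. Summing geometric series gives

$$\sum_\lambda\frac\tau\lambda\le2,\qquad\sum_\lambda\frac{\rho_\lambda}\lambda=\sum_{j\in T}\ \sum_{\lambda>\chi u_j}\frac{\chi u_j}{\lambda}\le2K.$$

Thus (3.8) implies

$$\sum_\lambda N_\lambda\le164\kappa^2K\log_2(32\kappa\chi)+480\kappa^2K,$$

which is at most (2.4).

If $\tau>0$, there are finitely many phases, so the algorithm stops. Suppose that $\tau=0$, $v=0$ and the algorithm does not stop. Its current set is then eventually constant and is stable for arbitrarily small $\lambda$. By (3.2), $R(S)\le2\kappa K\lambda$ for all these $\lambda$. Hence $R(S)=0$, which triggers Step 3, a contradiction.

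**Step 4: the output.** Return to $(x',v',T')=(x,v,T)$. The final set is $\lambda$-stable, and either $\lambda<2\tau$ or $R(\hat S)=0$. In both cases,

$$\Gamma\le4\kappa\tau a,\qquad e^2\le8\kappa\tau a+4\nu^2.\tag{3.9}$$

Together with (3.6), this proves (2.3).

If $\tau=0$, then $e=0$, so $\hat x=x$ by (1.2). Thus $a=0$, and the last inequality of (3.2) gives $\ell=0$. □

## 4. Conclusion

We have shown that OLS with exchanges of size $O(t)$ stably recovers sparse signals under the $\Sigma$-RIP whenever the dependency graph has treewidth at most $t$. The graph need not be known. The condition number enters the number of iterations only through its logarithm, and it does not enter the number of Gaussian measurements. For a fixed exchange size, neither the logarithm nor the treewidth assumption can be removed.

Our constants are not optimized, and searching all neighbors is expensive even for small $t$. We do not know whether the same number of measurements suffices for an algorithm that does not know the graph and has cost $f(t)n^{O(1)}$ per iteration.

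## Appendix A

*Proof of Theorem 2.2.* Let $x'$ be the least squares solution on $T'=T$. Then $\Phi x'=\Phi x+P_Tv$ and $v'=P_T^\perp v$. For every $U$, (2.5) gives

$$\|P_Uv'\|^2\le\|(P_{U\cup T}-P_T)v\|^2\le\frac{\tau|U\setminus T|}{64\kappa}.$$

Thus $v'$ satisfies (2.2), and Section 3 applies with $(x',v')$ in place of $(x,v)$. In particular, (2.4) holds and $|\hat S|\le23\kappa^2K$.

At the output we have $\nu^2\le\tau\ell/(64\kappa)$. Hence (3.2) gives $\ell\le16\kappa^2a+\ell/4$, so $\ell\le22\kappa^2a$. By (3.9), $e^2\le10\kappa\tau a$.

For a lower bound, note that $P_{\hat S}^\perp P_Tv=P_{\hat S}^\perp(P_T-P_{\hat S\cap T})v$. By (2.5) and (2.6),

$$e\ge\|P_{\hat S}^\perp\Phi x\|-\|P_{\hat S}^\perp P_Tv\|\ge\Big(\sqrt{12}-\frac18\Big)\sqrt{\kappa\tau a}.$$

Since $\sqrt{12}-1/8>\sqrt{10}$, we get $a=0$ and then $\ell=0$. □

*Proof of Corollary 2.1.* Take $\delta=1/3$, so that $\kappa=2$ and $s=176K$. We use two standard estimates.

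- The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, are within $\sqrt k+u$ of $\sqrt m$ with probability at least $1-2\exp(-u^2/2)$ [24].
- A chi-squared variable with at most $k$ degrees of freedom exceeds $2k+3u$ with probability at most $\exp(-u)$ [25].

Apply the first estimate to $\sqrt m\,\Phi_U\Sigma_{UU}^{-1/2}$ for all $U$ of size $\min\{s,n\}$. There are at most $(en/K)^{176K}$ such sets. Hence, for $m\ge CK\zeta$, the $\Sigma$-RIP holds with probability at least $1-\omega/2$. On this event we may take $\chi=2\operatorname{cond}\Sigma$.

For (a), condition on $\Phi$ and apply the second estimate to $m\|P_Uv\|^2/\sigma^2$, with

$$u=|U|\log(n/K)+K+\log(2/\omega).$$

(If $\sigma=0$, no estimate is needed.) Since $\sum_U(K/n)^{|U|}\le\exp(K)$, the failure probabilities sum to at most $\omega/2$. Moreover, $2|U|+3u\le3(|U|+K)\zeta$, so (2.2) holds for the stated $\tau$. Theorem 2.1, (3.4) and (1.2) give $|\hat S|\le92K$ and $\|\hat x-x\|_\Sigma^2\le30K\tau$.

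For (b), let $U$ be as in (2.5) and put $h=|U\triangle T|\ge1$. Apply the second estimate to $m\|(P_U-P_T)v\|^2/\sigma^2$, with $u=h\log(4n/\omega)$. There are at most $n^h$ sets for each $h$, so the failure probabilities sum to at most $\omega/2$. Since $2h+3u\le5h\log(4n/\omega)$, condition (2.5) holds. Finally, (2.6) follows from (1.2) once $\beta^2\ge36\tau$, which is true if $C$ is large enough. □

## Appendix B

We split the difference of two sparse vectors into orthogonal pieces, each of which can be applied in one exchange. The use of separators to analyze local search is due to Mustafa and Ray [19] and Chan and Har-Peled [20]. Orthogonalization along separators is a block Cholesky step, as in [14].

**Lemma B.1.** *Let the dependency graph of $\Sigma$ have treewidth at most $t$. For every vector $w$ and every nonempty set $D\subseteq\Omega$, there are $p\le|D|$, vectors $w_1,\dots,w_p$ and sets $Q_1,\dots,Q_p$ such that:*

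*(a) $w=\sum_jw_j$, and $w_i^\top\Sigma w_j=0$ for $i\ne j$;*

*(b) $|Q_j|\le12(t+1)$ and $\operatorname{supp}(w_j)\subseteq Q_j\cup(\operatorname{supp}(w)\setminus D)$;*

*(c) $D\subseteq\bigcup_jQ_j$ and $\sum_j|Q_j|\le\frac32|D|$.*

*Proof.* Put $b=t+1$ and $\Theta=\Sigma^{-1}$. We use induction on $|D|$, for all dimensions simultaneously. If $|D|\le12b$, take $p=1$, $w_1=w$ and $Q_1=D$.

Otherwise, root a tree decomposition with bags $B_i$ of size at most $b$. Let $V_i$ consist of the vertices that occur in the subtree at $i$ but not in $B_i$. The root satisfies $|V_i\cap D|\ge5b$. Choose a deepest node $i$ with this property, and write $B=B_i$.

As $c$ ranges over the children of $i$, the sets $W_c=(V_c\cup B_c)\setminus B$ partition $V_i$. Each contains fewer than $6b$ elements of $D$, and all edges leaving it end in $B$. Taking these sets one at a time, we obtain a union $A$ of them with

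$$5b\le\alpha:=|A\cap D|\le11b.$$

The set $A$ is disjoint from $B$, and all edges leaving $A$ end in $B$. Define

$$w_1=\Theta_{\Omega A}\Theta_{AA}^{-1}w_A,\qquad Q_1=(A\cap D)\cup B,$$

where $w_A$ is the subvector of $w$ on $A$. Then $w_1$ agrees with $w$ on $A$ and vanishes outside $A\cup B$, so (b) holds for $j=1$. Also, $\Sigma w_1$ is supported on $A$. Hence $w_1$ is $\Sigma$-orthogonal to every vector supported on $\Omega'=\Omega\setminus A$.

The remainder $w'=w-w_1$ is supported on $\Omega'$. We have

$$(\Sigma_{\Omega'\Omega'})^{-1}=\Theta_{\Omega'\Omega'}-\Theta_{\Omega'A}\Theta_{AA}^{-1}\Theta_{A\Omega'},$$

and the last term is supported on $B\times B$. Deleting $A$ from all bags therefore gives a tree decomposition of the dependency graph of $\Sigma_{\Omega'\Omega'}$.

Put $D'=(D\setminus A)\cup B$. Then

$$1\le|D'|\le|D|-\alpha+b<|D|,\qquad\operatorname{supp}(w')\setminus D'\subseteq\operatorname{supp}(w)\setminus D.$$

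Apply the induction hypothesis to $\Sigma_{\Omega'\Omega'}$, $w'$ and $D'$ to obtain the remaining vectors and sets. Properties (a) and (b), the covering of $D$, and the bound $p\le1+|D'|\le|D|$ follow. Finally, since $\alpha\ge5b$,

$$\sum_j|Q_j|\le\alpha+b+\tfrac32(|D|-\alpha+b)\le\tfrac32|D|.\qquad\square$$

*Proof of Proposition 3.1.* Put $w=x'-z$ and $r=y-\Phi z$. Since $v'=r-\Phi w$,

$$\Gamma=2\langle r,\Phi w\rangle-e^2.\tag{B.1}$$

We apply Lemma B.1 to $w$ twice, each time with $D\subseteq S\cup T'$. By (b) and (c), every piece has at most $\frac32|S\cup T'|$ nonzero entries, so it is $s$-sparse. By (a) and (1.2),

$$\sum_j\|\Phi w_j\|^2\le(1+\delta)\|w\|_\Sigma^2\le\kappa e^2.\tag{B.2}$$

**Additions.** If $a=0$, then $T'\subseteq S$ and $\Gamma\le0$. Otherwise take $D=T'\setminus S$. The vector $z+w_j/\kappa$ is supported on the neighbor $S\cup Q_j$. Stability gives

$$\frac2\kappa\langle r,\Phi w_j\rangle-\frac1{\kappa^2}\|\Phi w_j\|^2\le R(S)-R(S\cup Q_j)\le\lambda|Q_j|+\frac\lambda4.$$

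Sum over $j$ and use (B.1), (B.2), (c) and $p\le a$. We obtain $\Gamma/\kappa\le7\lambda a/4$, which proves the first inequality of (3.2). The second follows from it and (3.1).

**Exchanges.** We may assume $\ell>0$. Take $D=S\triangle T'$, so that $|D|=a+\ell$. Let $\mu(i)$ be the number of sets $Q_j$ that contain $i$, and put

$$E_j=\{i\in Q_j\cap(S\setminus T'):\mu(i)=1\},\qquad S_j=(S\cup Q_j)\setminus E_j.$$

All pieces other than $w_j$ vanish on $E_j$. Hence $z+w_j=z+w=x'=0$ there. By (b), $z+w_j$ is supported on $S_j$, which is a neighbor of $S$.

We count contributions to $\sum_j(|S_j|-|S|)$. An index $i\notin S$ contributes $\mu(i)$, and an index in $S\cap T'$ contributes nothing. An index in $S\setminus T'$ contributes $-1$ if $\mu(i)=1$ and $0$ otherwise, which is at most $\mu(i)-2$. Therefore, by (c),

$$\sum_j(|S_j|-|S|)\le\sum_j|Q_j|-2\ell\le\frac{3a-\ell}2.$$

Stability gives

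$$2\langle r,\Phi w_j\rangle-\|\Phi w_j\|^2\le\lambda(|S_j|-|S|)+\lambda/4.$$

Summing, and using (B.1), (B.2) and $p\le a+\ell$, we get

$$\Gamma-(\kappa-1)e^2\le\lambda(7a-\ell)/4.$$

Since $\Gamma\ge-\nu^2$ and $e^2\le4\kappa\lambda a+4\nu^2$, it follows that

$$\lambda\ell\le7\lambda a+16(\kappa-1)(\kappa\lambda a+\nu^2)+4\nu^2\le16\kappa^2\lambda a+16\kappa\nu^2.\qquad\square$$

## Appendix C

*Proof of Theorem 2.3.* Constants in $O(\cdot)$ depend only on $q$. We choose $\varepsilon>0$ small in terms of $q$ and $\delta$, and then $\eta>0$ small in terms of $q$ and $\varepsilon$.

**Construction.** Put $d=q+1$. Cut $\Omega$ into consecutive blocks of length $dL$, and split each block into its residue classes modulo $d$. Call the resulting $K$ sets *chains*. Any $d$ consecutive indices lie in different chains.

Choose unit vectors $\xi_1,\dots,\xi_n$ with $\langle\xi_i,\xi_j\rangle=-\varepsilon$ for $0<|i-j|\le q$, and $\langle\xi_i,\xi_j\rangle=0$ for $|i-j|>q$. Their Gram matrix is within $2q\varepsilon\le\delta$ of $I$ in operator norm. Let $\Phi_i$ be the sum of $\eta^j\xi_j$ over all $j\le i$ in the chain of $i$. Let $x$ be the indicator vector of the last elements of the chains. Then $y=\sum_{j=1}^n\eta^j\xi_j$.

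Let $\Sigma$ be the Gram matrix that the columns would have if the $\xi_j$ were orthonormal. Then (1.2) holds for all $z$. On each chain, $\Sigma$ is the covariance of a random walk, so its dependency graph is a path. The $L\times L$ triangular matrix of ones has singular values in $[1/2,L]$. Weights that are constant on each chain therefore give (2.1) with $\chi=4\kappa L^2\eta^{-2dL}\le C^L$.

Say that $S$ *covers* $j$ if it contains an index $i\ge j$ in the chain of $j$. If some index is uncovered, let $u(S)$ be the first one. Subtracting from $y$ the last column of $S$ in each chain that it meets leaves

$$g(S)=\sum_{j\text{ uncovered}}\eta^j\xi_j.$$

No combination of the columns in $S$ changes these $\xi_j$-coordinates. Hence

$$R(S)=\|P_S^\perp g(S)\|^2=(1+O(\varepsilon))\eta^{2u(S)}.\tag{C.1}$$

Let $S[k]$ consist of the last element of each chain within $\{1,\dots,k\}$, with $S[0]=\emptyset$.

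**Claim.** *If $u(S)=u$, then $|S|\ge|S[u-1]|$. If the sizes are equal and $S\ne S[u-1]$, then $R(S)>R(S[u-1])$.*

The set $S$ meets every chain that begins before $u$, which proves the first statement. In the situation of the second, $S$ has exactly one element in each of these chains and no other element. It also covers some index greater than $u$. Let $j$ be the first such index. Its predecessor $j-d$ is covered, so $j-d<u$ and $j-u\le q$.

Divide each column by $\eta^i$, where $i$ is the first element of its chain. Different chains involve different vectors $\xi$. Hence the rescaled submatrices for $S$ and $S[u-1]$ have singular values $1+O(\varepsilon)$, and they differ by $O(\eta^{j-u+1})$ in operator norm. The same bound holds for $P_S-P_{S[u-1]}$. Moreover,

$$g(S[u-1])=\eta^u\xi_u+O(\eta^{u+1}),\qquad g(S)=g(S[u-1])-\eta^j\xi_j+O(\eta^{j+1}).$$

It follows that

$$R(S)-R(S[u-1])=-2\eta^{u+j}\langle P_{S[u-1]}^\perp\xi_u,\xi_j\rangle+O(\eta^{u+j+1}).$$

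The projections of $\xi_u$ and $\xi_j$ onto $\operatorname{span}(\xi_1,\dots,\xi_{u-1})$ have norm $O(\varepsilon)$. The inner product above is therefore $-\varepsilon+O(\varepsilon^2)$, and the difference is positive. This proves the claim.

**The run.** Consider the following invariant: the current set is $S[k]$, and

$$\eta^{2i}\ge0.9\lambda\quad\text{for every first element $i\le k$ of a chain.}\tag{C.2}$$

It holds initially and is preserved when $\lambda$ is halved. We show that, while $k+q<n$, an iteration preserves it and increases $k$ by at least one and at most $q$.

The current phase began at a $2\lambda$-stable set $S[k_0]$ with $k_0\le k$. Comparison with its neighbor $S[k_0+1]$ gives $R(S[k_0])-R(S[k_0+1])<5\lambda/2$. By (C.1),

$$\eta^{2(k+1)}\le3\lambda.\tag{C.3}$$

In particular, $\lambda$ cannot be halved indefinitely without an iteration.

Let the next iteration choose $S'$. The indices $k+1,\dots,k+q+1$ lie in different chains, and at most $q$ indices are added. Thus $u:=u(S')\le k+q+1$.

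Suppose that $u\le k$. Let $N$ be the number of chains that meet $S[k]$ but not $S'$. By (C.1),

$$J_\lambda(S')-J_\lambda(S[k])\ge0.9\eta^{2u}-N\lambda.$$

This is positive if $N=0$. If $N\ge1$, the first elements of those chains are uncovered, so (C.2) gives $\eta^{2u}\ge0.9\lambda\eta^{-2(N-1)}$. The difference then exceeds $-\lambda/4$. In either case $S'$ would not be accepted. Hence $u>k$, and $S[u-1]$ is a neighbor of $S[k]$.

If $|S'|>|S[u-1]|$, then (C.1) and (C.3) give

$$J_\lambda(S')-J_\lambda(S[u-1])\ge\lambda-O(\varepsilon)\lambda>0.$$

Since $S'$ minimizes $J_\lambda$, the claim forces $S'=S[u-1]$. As $S'\ne S[k]$, we have $k<u-1\le k+q$.

Finally, suppose that a chain begins at $i\in(k,u-1]$. Then $S[i-1]$ is a neighbor of $S[k]$ with fewer elements than $S'$. Minimality of $S'$ gives $R(S[i-1])\ge\lambda$, so (C.2) is preserved.

The algorithm cannot stop while an index is uncovered. It therefore needs at least $(n-q)/q$ iterations. □

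## Appendix D

We construct an example on a triangular grid and transfer it by graph minors. The lower bound in [14] follows the same overall plan. Semidefinite matrices with large kernels on triangular grids appear in [26].

For a positive definite $\Theta$, let $c_\Theta(x,W)$ be the cosine of the angle between a vector $x\ne0$ and a subspace $W$, in the inner product defined by $\Theta^{-1}$. We set $c_\Theta(x,\{0\})=0$.

**Lemma D.1.** *Let $E$ have full column rank, and let $\Theta_0$ be positive semidefinite with kernel $\operatorname{range}(E)$. Let $Z$ be symmetric, with $\Lambda=E^\top ZE$ positive definite. Then $\Theta_M=Z+M\Theta_0$ is positive definite for large $M$. If $E^\top x\ne0$, then for every subspace $W$,*

$$\limsup_{M\to\infty}c_{\Theta_M}(x,W)\le c_\Lambda(E^\top x,E^\top W).$$

*Proof.* Let the columns of $F$ form a basis of $\ker(E^\top Z)$. Since $\Lambda$ is invertible, $[E\ F]$ is invertible and $F^\top\Theta_0F$ is positive definite. In this basis the form $\Theta_M$ is block diagonal, with blocks $\Lambda$ and $F^\top ZF+MF^\top\Theta_0F$. For large $M$ it is positive definite, and

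$$\Sigma_M:=\Theta_M^{-1}=E\Lambda^{-1}E^\top+FY_MF^\top,$$

where $Y_M$ is positive definite and tends to zero. Put $c=c_\Lambda(E^\top x,E^\top W)$. For $w\in W$, the Cauchy–Schwarz inequality gives

$$|x^\top\Sigma_Mw|\le\big(c\|x\|_{\Sigma_M}+\|F^\top x\|_{Y_M}\big)\|w\|_{\Sigma_M}.$$

The term $\|F^\top x\|_{Y_M}$ tends to zero, while $\|x\|_{\Sigma_M}\ge\|E^\top x\|_{\Lambda^{-1}}>0$. □

*Proof of Theorem 2.4.* Put $d=q+1$. Let $H$ have vertices $(i,j)$, $1\le i\le j\le d$, with a triangle on $(i,j)$, $(i,j-1)$ and $(i+1,j)$ whenever $i<j$. It is a subgraph of the triangular lattice, so it is planar. Define vectors in $\mathbb R^d$ by

$$h_{ii}=e_i,\qquad h_{ij}=h_{i,j-1}+h_{i+1,j}\quad(i<j).$$

The vector $h_{ij}$ is supported on $\{i,\dots,j\}$ and has entry 1 at both ends. Ordering the pairs by $j-i$ shows that the matrices $h_{ij}h_{ij}^\top$ form a basis of the symmetric $d\times d$ matrices.

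There are finitely many subspaces spanned by at most $q$ of the $h_{ij}$, and all are proper. Choose a unit vector $f$ outside them, and define $\Lambda$ by

$$\Lambda^{-1}=I-ff^\top+\eta^2ff^\top.$$

There is a $\gamma>0$ such that $\|(I-ff^\top)w\|\ge\gamma\|w\|$ on each of these subspaces $W$. Hence $c_\Lambda(f,W)\le\eta/\gamma$. Fix $\eta>0$ so that this is less than $\sqrt\varepsilon$.

Let $E$ have rows $h_{ij}^\top$, and let $\Theta_0$ be the matrix of the quadratic form

$$\sum_{i<j}(z_{ij}-z_{i,j-1}-z_{i+1,j})^2.$$

Its graph is $H$ and its kernel is $\operatorname{range}(E)$. By the basis property, there is a diagonal $Z$ with $E^\top ZE=\Lambda$. Let $x_H$ have entry $f_i$ at $(i,i)$ and vanish elsewhere, so that $E^\top x_H=f$. Lemma D.1 gives a positive definite $\Theta_H$, with graph contained in $H$, such that

$$c_{\Theta_H}(x_H,\mathbb R^S)<\sqrt\varepsilon\quad\text{whenever }|S|\le q.\tag{D.1}$$

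Here $\mathbb R^S$ denotes the vectors supported on $S$.

By the theorem of Robertson and Seymour [23], every graph of sufficiently large treewidth contains a given planar graph as a minor. Choose $t_0$ accordingly for $H$. Then $G$ contains disjoint connected vertex sets $V_a$, indexed by the vertices $a$ of $H$, with an edge between $V_a$ and $V_b$ whenever $ab$ is an edge of $H$.

Apply Lemma D.1 again, with the following choices.

- The columns of $E$ are the indicator vectors of the sets $V_a$.
- The matrix $\Theta_0$ is the Laplacian of the edges inside these sets, plus the identity on all remaining vertices.
- The symmetric matrix $Z$ carries $(\Theta_H)_{aa}$ on one vertex of $V_a$, and $(\Theta_H)_{ab}$ on one edge between $V_a$ and $V_b$.
- The vector $x$ carries $(x_H)_a$ on one vertex of $V_a$.

Then $E^\top ZE=\Theta_H$ and $E^\top x=x_H$, and $x$ is $d$-sparse. Also, $E^\top\mathbb R^S$ is a coordinate subspace of dimension at most $|S|$. By (D.1), for large $M$ we obtain a positive definite $\Theta$, with graph contained in $G$, such that $c_\Theta(x,\mathbb R^S)<\sqrt\varepsilon$ whenever $|S|\le q$.

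Put $\Sigma=\Theta^{-1}$ and $\Phi=\Sigma^{1/2}$. Then $R(S)=(1-c_\Theta(x,\mathbb R^S)^2)\|y\|^2$, which proves (2.7). For $\lambda\ge\varepsilon\|y\|^2$, every nonempty neighbor $S$ of the empty set has $J_\lambda(S)\ge\|y\|^2$. The algorithm therefore never leaves the empty set. □

## References

[1] H. Li, J. Zhang, J. Wen, D. Li, Required number of iterations for sparse signal recovery via orthogonal least squares, *J. Comput. Math.*, **41** (2023), 1–17.

[2] S. Chen, S. Billings, W. Luo, Orthogonal least squares methods and their application to non-linear system identification, *Int. J. Control*, **50** (1989), 1873–1896.

[3] C. Soussen, R. Gribonval, J. Idier, C. Herzet, Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares, *IEEE Trans. Inf. Theory*, **59** (2013), 3158–3174.

[4] J. Wen, J. Wang, Q. Zhang, Nearly optimal bounds for orthogonal least squares, *IEEE Trans. Signal Process.*, **65** (2017), 5347–5356.

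[5] J. Kim, J. Wang, B. Shim, On the fundamental recovery limit of orthogonal least squares, arXiv:1910.10976.

[6] S. Foucart, Stability and robustness of weak orthogonal matching pursuits, in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[7] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inf. Theory*, **57** (2011), 6215–6221.

[8] J. Wang, B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? *IEEE Trans. Signal Process.*, **64** (2016), 4194–4202.

[9] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.*, **22** (2021).

[10] H. Lin, V. Mirrokni, D. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[11] E. Candès, Y. Eldar, D. Needell, P. Randall, Compressed sensing with coherent and redundant dictionaries, *Appl. Comput. Harmon. Anal.*, **31** (2011), 59–73.

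[12] M. Davenport, D. Needell, M. Wakin, Signal space CoSaMP for sparse recovery with redundant dictionaries, *IEEE Trans. Inf. Theory*, **59** (2013), 6820–6829.

[13] R. Giryes, D. Needell, Greedy signal space methods for incoherence and beyond, arXiv:1309.2676.

[14] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, On the power of preconditioning in sparse linear regression, *Proc. FOCS*, 2021; arXiv:2106.09207.

[15] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Feature adaptation for sparse linear regression, *Proc. NeurIPS*, 2023; arXiv:2305.16892.

[16] J. Kelner, F. Koehler, R. Meka, A. Moitra, Learning some popular Gaussian graphical models without condition number bounds, *Proc. NeurIPS*, 2020; arXiv:1905.01282.

[17] C. Soussen, J. Idier, J. Duan, D. Brie, Homotopy based algorithms for $\ell_0$-regularized least-squares, *IEEE Trans. Signal Process.*, **63** (2015), 3301–3316.

[18] H. Hazimeh, R. Mazumder, Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms, *Oper. Res.*, **68** (2020), 1517–1537.

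[19] N. Mustafa, S. Ray, Improved results on geometric hitting set problems, *Discrete Comput. Geom.*, **44** (2010), 883–895.

[20] T. Chan, S. Har-Peled, Approximation algorithms for maximum independent set of pseudo-disks, *Discrete Comput. Geom.*, **48** (2012), 373–392.

[21] G. Raskutti, M. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, *IEEE Trans. Inf. Theory*, **57** (2011), 6976–6994.

[22] D. Foster, H. Karloff, J. Thaler, Variable selection is hard, *Proc. COLT*, 2015.

[23] N. Robertson, P. Seymour, Graph minors. V. Excluding a planar graph, *J. Combin. Theory Ser. B*, **41** (1986), 92–114.

[24] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[25] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.*, **28** (2000), 1302–1338.

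[26] Y. Colin de Verdière, Multiplicities of eigenvalues and tree-width of graphs, *J. Combin. Theory Ser. B*, **74** (1998), 121–146.
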